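# Identifying Latent State-Transition Processes from Short Trajectories: Optimal Resolution and Horizon under Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized reinforcement learning models each person as a Markov decision process governed by a time-invariant latent factor. Existing identifiability results rely on finitely many groups, parametric forms or rank conditions. We determine what the exact law of $T$ logged transitions identifies, on general state spaces, when these are replaced by mixing and bounded densities.

First, suppose that individuals mix in $\tau$ steps and that their stationary transition laws form a set of intrinsic dimension $m$. Then the population is identified to Wasserstein distance $O(m\tau/T)$, even among mixing, bounded-density models of infinite dimension.

Second, suppose that the transition densities are continuous with common upper and lower envelopes, and that logging is exploratory and unconfounded. Then two populations that agree for $T$ steps are close in total variation for $H$ steps, under any adaptive policy, once $T\gg\sqrt{H(1+I)}$. Here $I$ bounds the information that those $H$ steps carry about the latent factor in either population. No dimension assumption is needed, and for $G$ groups $I\le\log G$.

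Both the resolution $m\tau/T$ and the threshold $\sqrt{H(1+I)}$ are optimal up to constants.

## 1 Introduction

Patients, students and customers respond differently to the same actions, often for reasons that are not recorded. Sun et al. [1] formalize this with individualized Markov decision processes (iMDPs), in which a fixed latent factor $\kappa$ enters every transition. They have two goals: to identify the latent processes, and to learn policies that adapt to newcomers. Their identifiability theorems concern finitely many groups, or continuous factors in a post-nonlinear model. They leave the nonparametric continuous case open.

Exact identification can fail in that case at every trajectory length. We therefore ask two quantitative questions. How accurately do $T$ transitions determine the population? For how long can the resulting model be trusted when a new policy is deployed?

One might expect the answers $\sqrt{m/T}$, the usual accuracy for estimating one person's $m$ parameters, and $T$, the time for which people were observed. Both can be improved quadratically. The contributions are as follows.

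- **Resolution.** Under mixing and bounded densities, a population of intrinsic dimension $m$ is identified to within $O(m\tau/T)$ (Theorem 4.1). The family of dynamics is unknown and need not be smooth. The logging policy may depend on $\kappa$.
- **Horizon.** Under two-sided density envelopes and unconfounded exploratory logging, the required follow-up is at most of the order of the geometric mean of the deployment horizon and the latent information (Theorem 4.2). Heterogeneity that the deployed policy does not reveal costs nothing, even if it is infinite-dimensional.
- **Optimality.** Both rates have matching lower bounds, with no logarithmic gaps (Theorem 4.3).

## 2 Related Work

**Exact identification.** A mixture of $G$ distributions is identified from groups of $2G-1$ independent samples, and this is sharp [2, 3]. For Markov data, finite mixtures are identified under rank conditions [4, 5], and continuous factors under injectivity or structural conditions [6, 7]. Our results use none of these conditions.

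**Approximate identification.** For mixtures of coins, $T$ tosses determine the mixing law to the optimal Wasserstein distance $O(1/T)$ [8, 9, 10]. For independent samples from a linear family, multivariate Jackson theorems [11] give rates in terms of the linear dimension. Li et al. [8] learn mixtures supported on a $k$-dimensional subspace from groups of size $\mathrm{poly}(k,1/\varepsilon)$. Unlike this paper, they give finite-sample algorithms and do not bound densities. However, even a scalar factor acting nonlinearly can span infinitely many dimensions. Theorem 4.1 uses only intrinsic dimension and allows dependent data. Chernozhukov et al. [12] study how bounds on particular average effects shrink with $T$.

**Reinforcement learning with latent contexts.** Kwon et al. [13] and Chen et al. [14] learn latent MDPs with finitely many contexts from episodes as long as the deployment horizon. Theorem 4.2 concerns much shorter logs and arbitrary latent spaces.

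**Techniques.** Theorem 4.1 combines telescoping toward stationarity, as in [15], local polynomial approximation, as in [16], the classical Fejér kernel, and chaining. Theorem 4.2 is modelled on the Varopoulos–Carne bound on the displacement of a random walk in terms of its entropy [17, 18]. Here the displacement is the polynomial degree of the square root of the posterior. The operator notation comes from quantum measurement theory, and the final use of Cauchy–Schwarz with the chain rule follows [19].

## 3 Problem Formulation

All spaces are standard Borel, all maps are measurable, and logarithms are natural. We write $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

**Definition 3.1 (Population).** *A population consists of a law $Q$ for a latent factor $\kappa$ and, for each $\kappa$, an initial law and a transition kernel $P_\kappa(ds'\mid s,a)$.*

**Data Generation Process.** An individual draws $\kappa\sim Q$ once. A logging policy then produces $(s_0,a_0,\dots,s_T)$, where $T\ge1$.

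**Definition 3.2 ($T$-equivalence).** *Populations $Q$ and $Q'$ on the same state and action spaces are $T$-equivalent if their logged trajectories of length $T$ have the same law. Their latent spaces and kernels may differ.*

We place both populations on the disjoint union of their latent spaces and write $\Delta=Q-Q'$.

A *deployed policy* $\pi$ may randomize and use the entire observed history, but it does not see $\kappa$. Let $P^\pi_{Q,H}$ be the law of its length-$H$ trajectory $\omega_H$. Its *latent information* is
$$I^\pi_H(Q)=I(\kappa;\omega_H\mid s_0).$$

**Objectives.** For $T$-equivalent populations, we bound (1) the distance between their laws of individual transition processes, and (2) the distance between $P^\pi_{Q,H}$ and $P^\pi_{Q',H}$.

## 4 Identifiability Analysis

**Resolution of the Latent Processes.** Let $Z_t=(s_t,a_t,s_{t+1})$.

**Assumption 4.1 (Mixing and bounded densities).** *Each individual follows a stationary Markov logging policy, which may be unknown and may depend on $\kappa$. There are an integer $\tau\ge1$, a constant $\Lambda$ and a probability measure $\lambda$ such that the $\tau$-step kernel $R_\kappa$ of $(Z_t)$ satisfies, for all $\kappa,z,z'$,*
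$$\mathrm{TV}\big(R_\kappa(z,\cdot),R_\kappa(z',\cdot)\big)\le\tfrac12,\qquad R_\kappa(z,\cdot)\le\Lambda\lambda .$$

Let $x_\kappa\in L^2(\lambda)$ be the stationary density of $Z_t$, so that $0\le x_\kappa\le\Lambda$. Define
$$W(Q,Q')=\inf\ \mathbb E\|x_\kappa-x_{\kappa'}\|_{L^2(\lambda)},$$
where the infimum is over couplings of $Q$ and $Q'$. The norm bounds the total variation distance between $P_\kappa(\cdot\mid s,a)$ and $P_{\kappa'}(\cdot\mid s,a)$, averaged over the stationary pairs $(s,a)$ of $\kappa$. Thus $W$ measures identification up to relabelling of the latent factor.

**Definition 4.1 (Intrinsic dimension).** *Let $m\ge1$. A population has dimension at most $m$ if $x_\kappa$ lies almost surely in a set $X$ with the following property. For all $r>0$ and $u\ge1$, an $r$-separated subset of $X$ has at most $(3u)^m$ points in any ball of $L^2(\lambda)$ of radius $ur$.*

Subsets of an $m$-dimensional affine space have dimension at most $m$. A bi-Lipschitz image of a subset of $\mathbb R^d$, with distortion $L$, has dimension at most $d\log(5L)$. A set of $G$ points has dimension at most $\max(1,\log G)$.

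**Theorem 4.1.** *Let $Q,Q'$ be $T$-equivalent and satisfy Assumption 4.1 with the same $\tau,\Lambda,\lambda$. If $Q$ has dimension at most $m$, then*
$$W(Q,Q')\le C\Lambda\,\frac{m\tau}{T},$$
*where $C$ is universal. The dimension of $Q'$ is unrestricted.*

**Horizon of Individualized Policies.** The second result allows the policy to change and the trajectory to continue beyond $T$.

**Assumption 4.2 (Envelopes and exploration).** *The state and action spaces are Polish, with probability measures $\nu$ and $\beta$ of full support. Each individual has an initial density $\rho_\kappa$ and a transition density $p_\kappa$ with respect to $\nu$, both continuous in the states and actions, with*
$$\rho_\kappa\le\Lambda,\qquad 0<\gamma(s')\le p_\kappa(s'\mid s,a)\le\Lambda,\qquad \int\gamma^{-4}d\nu\le\Lambda .$$
*The logging policy does not use $\kappa$ and has a positive density with respect to $\beta$.*

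For example, let $s_{t+1}=h(f(s_t,a_t,\kappa)+\epsilon_t)$. Take standard Gaussian noise, a fixed homeomorphism $h$, and any $f$ that is continuous in $(s,a)$ with $\|f\|\le B$. The transition bounds then hold in the coordinate $y=h^{-1}(s')$, with $\nu(dy)\propto e^{-(\|y\|-B)_+^2/2}dy$ and $\gamma\propto e^{-2B\|y\|}$.

**Theorem 4.2.** *Let $Q,Q'$ be $T$-equivalent and satisfy Assumption 4.2 with the same $\nu,\beta,\gamma,\Lambda$ and logging policy. For every horizon $H$ and every deployed policy $\pi$,*
$$\mathrm{TV}\big(P^\pi_{Q,H},P^\pi_{Q',H}\big)^2\le C_\Lambda\,\frac{\sqrt{H\big(1+I^\pi_H(Q)+I^\pi_H(Q')\big)}}{T},$$
*where $C_\Lambda$ depends only on $\Lambda$.*

**Optimality.** Neither rate can be improved, even with finitely many states and one action.

**Theorem 4.3.** *There are universal constants $c,C>0$ with the following properties.*

*(a) For all integers $m,T\ge1$ and $\tau\ge2$, there are $T$-equivalent populations of dimension at most $m$ that satisfy Assumption 4.1 with $\Lambda=3$ and have*
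$$W(Q,Q')\ge c\min(1,m\tau/T).$$

*(b) For all integers $1\le m\le T$, there are $T$-equivalent populations that satisfy Assumption 4.2 with $\Lambda=16$, have $I^\pi_H(Q)+I^\pi_H(Q')\le Cm$ for all $H$, and have*
$$\mathrm{TV}\big(P^\pi_{Q,H},P^\pi_{Q',H}\big)\ge\tfrac12\qquad\text{for all }H\ge CT^2/m .$$

The proofs are in Appendices A, B and C.

## 5 Policy Learning

**Policy Adaptation for New Individuals.** A policy for a newcomer must learn about $\kappa$ while acting. Theorem 4.2 shows when such a policy can be planned in a model fitted to short logs.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.2, let the return be a known function of $\omega_H$ with values in $[0,1]$. Suppose that one of the following holds.*

1. *Both populations have at most $G$ groups. Set $\mathcal I=\log G$.*
2. *Both models are indexed by $\kappa\in[0,1]^d$, and within each, $\mathrm{KL}\big(P_\kappa(\cdot\mid s,a)\,\|\,P_{\tilde\kappa}(\cdot\mid s,a)\big)\le L^2\|\kappa-\tilde\kappa\|_\infty^2$ for all $s,a,\kappa,\tilde\kappa$. Set $\mathcal I=1+d\log(1+L\sqrt H)$.*

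*If $T\ge C_\Lambda\varepsilon^{-2}\sqrt{H(1+2\mathcal I)}$, then every policy that is optimal for $Q'$ is $2\varepsilon$-optimal for $Q$ among all deployed policies.*

*Proof.* We check that $I_H^\pi\le\mathcal I$ for every $\pi$. This is immediate in case 1.

In case 2, mutual information is at most the average divergence to any fixed reference law of $\omega_H$ given $s_0$. Take the uniform mixture over a grid with $\lceil L\sqrt H\rceil$ points per coordinate. By the chain rule, the divergence to the nearest grid point is at most $1$. Passing to the mixture adds at most the logarithm of the grid size.

Theorem 4.2 now shows that the two values of each policy differ by at most $\varepsilon$. ∎

## 6 Conclusion and Limitations

Under their respective assumptions, our theorems show that $T$ transitions determine the latent processes to resolution $m\tau/T$, and the behaviour of adaptive policies to a horizon of order $T^2/(1+I)$.

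There are three limitations. (1) The results concern the exact trajectory law. They give no sample complexity or efficient algorithm, and even for coins the rate $1/T$ requires exponentially many individuals [10]. (2) They require uniform mixing and density bounds, and we have not optimized the dependence on $\Lambda$. (3) Theorem 4.2 involves the latent information of the fitted model as well as that of the true one.

## A Proof of Theorem 4.1

The proof has three steps. The two populations nearly agree on polynomials. It follows that they nearly agree after Gaussian smoothing. Chaining over the amount of smoothing then bounds $W$.

### A.1 Preliminaries

Constants $c,C$ in this appendix are universal and may change from line to line. Divide $x_\kappa$ and $X$ by $\Lambda$. We may then assume that they lie in
$$\mathcal B=\{x\in L^2(\lambda):0\le x\le1\},$$
which has diameter $1$. Put $n=\lfloor(T-1)/\tau\rfloor$, so that $T\le(n+1)\tau$.

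A *polynomial of degree at most $k$* on $\mathcal B$ is an expression
$$P(x)=\sum_{j=0}^k\int x(z_1)\cdots x(z_j)\,d\eta_j .$$
Here each $\eta_j$ is a finite signed measure, and every coordinate marginal of $|\eta_j|$ is absolutely continuous with respect to $\lambda$.

The *weight* of $P$ is the sum of the masses of the $|\eta_j|$. Weights are subadditive and submultiplicative. For $q\in\mathcal B$, the polynomial $\|x-q\|^2$ has degree $2$ and weight at most $4$.

For odd $\ell$ and $d\in[0,1]$, define the Fejér-type kernel
$$\Psi_\ell(d)=\left(\frac{\sin(\ell\arcsin d)}{\ell d}\right)^2 .$$
It is a polynomial of degree $\ell-1$ in $d^2$, and
$$0\le\Psi_\ell(d)\le\min\{1,(\ell d)^{-2}\},\qquad \Psi_\ell(d)\ge1-(\ell d)^2\ \text{ if }\ell d\le\tfrac14. \tag{1}$$
The upper bound uses $|\sin\ell\theta|\le\ell|\sin\theta|$. The lower bound uses $\sin(\ell\arcsin d)\ge\sin(\ell d)$ in the stated range.

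### A.2 Necessary Lemmas

**Lemma A.1 (Moments).** *A polynomial $P$ of degree at most $k$ and weight $w$ satisfies*
$$\left|\int P(x_\kappa)\,d\Delta\right|\le2w\,10^k\,2^{-n/2}.$$

*Proof.* Fix $\kappa$ and write $R=R_\kappa$. Put $D_1=R$ and $D_j=R^j-R^{j-1}$ for $j\ge2$. For every $z$, the sum $\sum_jD_j(z,\cdot)$ is the stationary law $\mu_\kappa$.

For $j\ge2$, the positive and negative parts of $(\delta_zR-\delta_z)R^{j-2}$ each have mass at most $2^{2-j}$. Applying $R$ once more gives
$$|D_j(z,\cdot)|\le4\Lambda2^{-j}\lambda ,$$
which also holds for $j=1$. If $\zeta_\kappa$ is the law of $Z_0$, then
$$\mu_\kappa^{\otimes k}=\sum_{j_1,\dots,j_k\ge1}\int_{z_0}\zeta_\kappa(dz_0)\,D_{j_1}(z_0,dz_1)\cdots D_{j_k}(z_{k-1},dz_k).$$

A term with $\sum_i j_i\le n$ is a fixed linear combination of marginals of $(Z_\tau,\dots,Z_{n\tau})$. Its integral against $\Delta$ vanishes by $T$-equivalence. The remaining terms have total density at most
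$$(4\Lambda)^k2^{-n/2}\Big(\sum_{j\ge1}2^{-j/2}\Big)^k\le(10\Lambda)^k2^{-n/2}.$$
After the rescaling by $\Lambda$, we obtain for $\lambda^{\otimes k}$-almost every tuple
$$\left|\int x_\kappa(z_1)\cdots x_\kappa(z_k)\,d\Delta\right|\le2\cdot10^k\,2^{-n/2}. \tag{2}$$

We also need (2) when points are repeated. Choose a jointly measurable version of $x_\kappa(z)$ with values in $[0,1]$. The map $z\mapsto(\kappa\mapsto x_\kappa(z))$ takes values in the separable space $L^1(Q+Q')$. Let $\mathcal Z$ be the preimage of its essential range, so that $\lambda(\mathcal Z)=1$.

The left side of (2) is continuous in these $k$ bounded elements of $L^1$. Every tuple in $\mathcal Z^k$ is approximated in this sense by tuples satisfying (2). Hence (2) holds on all of $\mathcal Z^k$. Each $|\eta_j|$ is carried by $\mathcal Z^j$, so integration proves the lemma. ∎

Fix an odd $\ell$, an integer $J\ge1$ and a finite-dimensional subspace $E\subset L^2(\lambda)$. The *smoothed observation* of $x$ is
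$$Y=\mathrm{Proj}_E\,x+\sigma\xi,\qquad \sigma^2=\frac{128}{J\ell^2},$$
where $\xi$ is standard Gaussian in $E$.

For $q\in E\cap\mathcal B$, put $u_q(x)=\ell\|x-q\|$ and
$$\varphi_q(x)=\Pr\big\{\mathrm{Bin}\big(2J-1,\Psi_\ell(\|x-q\|)\big)\ge J\big\}.$$
By (1) and a union bound over sets of $J$ trials,
$$0\le\varphi_q\le\min\{1,(4/u_q^2)^J\},\qquad \varphi_q\ge1-4^{-J}\ \text{ if }u_q\le\tfrac14. \tag{3}$$

**Lemma A.2 (Local approximation).** *Let $F(x)=\mathbb E\,g(Y)$, where $g:E\to[0,1]$. There is a polynomial $P$ of degree at most $5J\ell$ and weight at most $C^{J\ell}$ such that, on $\mathcal B$,*
$$|\varphi_qF-P|\le3\,(2/3)^J\max(1,u_q/4)^{-J}.$$

*Proof.* Expand $g(q+\sigma\xi)$ in orthonormal Hermite polynomials. The Hermite generating function and Parseval's identity give
$$F(x)=\sum_{j\ge0}\frac{\langle A_j,(x-q)^{\otimes j}\rangle}{\sigma^j\sqrt{j!}},\qquad A_j\in E^{\otimes j},\quad\|A_j\|_{L^2(\lambda^{\otimes j})}\le1 .$$
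Apply $a^j/\sqrt{j!}\le e^{a^2/2}$ with $a=8/(\ell\sigma)$. This gives
$$\frac1{\sigma^j\sqrt{j!}}\le e^{J/4}(\ell/8)^j. \tag{4}$$
So the $j$th term has absolute value at most $e^{J/4}(u_q/8)^j$. Let $F_{<J}$ be the sum of the first $J$ terms, and set $P=\varphi_qF_{<J}$.

If $u_q\le4$, then $|F-F_{<J}|\le2e^{J/4}2^{-J}$. If $u_q>4$, then $|F_{<J}|\le2e^{J/4}(u_q/4)^J$ and $|F|\le1$, so (3) gives
$$\varphi_q|F-F_{<J}|\le3e^{J/4}u_q^{-J}.$$
Since $e^{1/4}/2<2/3$, the error bound follows in both cases.

The function $\varphi_q$ is a polynomial of degree at most $2J\ell$ in $\|x-q\|^2$, bounded by $1$ on $[0,1]$. Expanding in shifted Chebyshev polynomials shows that its coefficients have absolute sum at most $C^{J\ell}$. Each $\langle A_j,(x-q)^{\otimes j}\rangle$ has weight at most $2^j\|A_j\|_{L^1}\le2^j$. Together with (4), these facts bound the degree and weight of $P$. ∎

Let $\mathcal N$ be a maximal $1/(8\ell)$-separated subset of $X$. Definition 4.1 gives
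$$\#\{q\in\mathcal N:u_q(x)\le u\}\le(24u)^m\qquad(x\in\mathcal B,\ u\ge\tfrac18). \tag{5}$$
In particular, $|\mathcal N|\le(24\ell)^m$. Assume $\mathcal N\subset E$, and let $\hat q$ be a point of $\mathcal N$ nearest to $Y$.

**Lemma A.3 (Smoothed populations).** *There are universal $C_0,c_0>0$ such that the following hold whenever $C_0m\le J\le c_0n/\ell$.*

1. *For every $x\in\mathcal B$, $\ \mathbb E\|\hat q-x\|^2\le C\big(\ell^{-2}+\mathrm{dist}(x,X)^2\big)$.*
2. *The laws of $Y$ under $Q$ and $Q'$ are within $Ce^{-cJ}$ in total variation.*
3. *$Q'\{\mathrm{dist}(x_\kappa,X)>4/\ell\}\le Ce^{-cJ}$.*

*Proof.* Let $q^*\in\mathcal N$ be nearest to $x$, at distance $\delta\le\mathrm{dist}(x,X)+1/(8\ell)$. Suppose that $q\in\mathcal N$ is at distance $d\ge2\delta$ from $x$.

The event $\hat q=q$ forces $2\sigma\langle\xi,q-q^*\rangle\ge d^2-\delta^2$. Since $\|q-q^*\|\le d+\delta$,
$$\Pr(\hat q=q)\le e^{-(d-\delta)^2/(8\sigma^2)}\le e^{-Ju_q^2/4096}.$$
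Sum over dyadic shells using (5). For large $C_0$,
$$\sum_{q:\ u_q>\max(1/4,\,2\ell\delta)}(1+u_q^2)\Pr(\hat q=q)\le Ce^{-cJ}. \tag{6}$$
This proves claim 1.

Now let $g:E\to[0,1]$, and put
$$F_q(x)=\mathbb E[g(Y)\mathbf 1\{\hat q=q\}],\qquad F=\sum_qF_q,\qquad \tilde F=\sum_q\varphi_qF_q .$$
Then $\tilde F\le F$ everywhere. On $X$ we have $2\ell\delta\le1/4$, so (3) and (6) give $\tilde F\ge F-Ce^{-cJ}$ there.

Apply Lemma A.2 to each $F_q$, obtaining polynomials $P_q$. By (5), uniformly on $\mathcal B$,
$$\Big|\tilde F-\sum_qP_q\Big|\le3(2/3)^J\sum_{i\ge0}(192\cdot2^i)^m2^{-iJ}\le Ce^{-cJ}.$$
By Lemma A.1, for small $c_0$,
$$\sum_q\Big|\int P_q\,d\Delta\Big|\le(24\ell)^mC^{J\ell}2^{-n/2}\le e^{-J}.$$
Combining these bounds,
$$\int F\,dQ'\ \ge\ \int\tilde F\,dQ'\ \ge\ \int F\,dQ-Ce^{-cJ}. \tag{7}$$
Since $g$ is arbitrary, claim 2 follows.

For claim 3, take $g=1$. Then $\tilde F\le1$ everywhere, and (3) gives $\tilde F\le1/4$ where $\mathrm{dist}(x,X)>4/\ell$. The second inequality in (7) gives the claim. ∎

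### A.3 Proof of Identifiability

Put $\ell_i=3^i$ and $J_i=\lfloor c_0n/3^i\rfloor$. If $J_0<C_0m$, then $T\le Cm\tau$, and the theorem follows because $\mathcal B$ has diameter $1$.

Otherwise, let $k$ be the last index with $J_k\ge C_0m$. Then
$$3^{-k}\le Cm/n,\qquad J_i\ge3^{k-i}\quad(0\le i\le k). \tag{8}$$

Let $E$ be spanned by the nets at these scales. Let $Y_i$ and $\hat q_i$ be the corresponding observations and nearest points. Since $J_i\ge J_{i-1}/6$, the noise variances decrease with $i$. We may therefore generate $Y_{i-1}$ by adding independent noise to $Y_i$.

Claim 3 of Lemma A.3 and (8) give
$$\int\mathrm{dist}(x_\kappa,X)^2\,dQ'\le C9^{-k}+C\sum_{i=1}^k9^{-i}e^{-cJ_i}\le C9^{-k}.$$
By claim 1, $\mathbb E\|\hat q_i-x_\kappa\|^2\le C9^{-i}$ under both populations.

Let $f$ be $1$-Lipschitz on $\mathcal B$ with $f(0)=0$. Write
$$f(x_\kappa)=\big[f(x_\kappa)-f(\hat q_k)\big]+\sum_{i=0}^kh_i,$$
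where $h_0=f(\hat q_0)$ and $h_i=f(\hat q_i)-f(\hat q_{i-1})$ for $i\ge1$. Under both populations, the bracket has expected absolute value at most $C3^{-k}$, and $\mathbb Eh_i^2\le C9^{-i}$.

Each $h_i$ is a function of $Y_i$ and independent noise. By claim 2, its two laws are within $Ce^{-cJ_i}$ in total variation. For any probability measures $P,P'$, Cauchy–Schwarz gives
$$\Big|\int h\,d(P-P')\Big|^2\le2\,\mathrm{TV}(P,P')\int h^2\,d(P+P').$$
Hence, by (8),
$$\Big|\int f(x_\kappa)\,d\Delta\Big|\le C3^{-k}+C\sum_{i=0}^k3^{-i}e^{-cJ_i}\le\frac{Cm}{n}.$$
Kantorovich–Rubinstein duality, the bound $T\le2n\tau$, and undoing the rescaling complete the proof. ∎

## B Proof of Theorem 4.2

We define an operator that measures polynomial degree in the transition densities. The square root of the posterior starts at degree zero. In each step, its expected degree grows by at most a multiple of the square root of the information gained. While the degree is well below $T/2$, the two populations are nearly indistinguishable.

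Constants in this appendix depend only on $\Lambda$.

### B.1 Preliminaries

Divide the logged trajectory densities by the positive logging densities. For every $t\le T$, this gives
$$\int\rho_\kappa(s_0)\prod_{i<t}p_\kappa(s_{i+1}\mid s_i,a_i)\,d\Delta=0 \tag{9}$$
for almost every path. The left side is continuous in the path by dominated convergence. Since $\nu$ and $\beta$ have full support, (9) holds for every path.

Draw $\kappa$ from the pooled population $(Q+Q')/2$. Let $b(\kappa)=1$ on the first population and $b(\kappa)=-1$ on the second.

Fix $s_0$ with positive pooled density, and let $M$ be the posterior of $\kappa$ given $s_0$. We work in the complex space $L^2(M)$ and identify bounded functions with multiplication operators.

A *loop* is a state-action path from $s_0$ to $s_0$. Its *weight* is the product of its transition densities, viewed as a function of $\kappa$. The empty loop has weight $1$. Let $V_k$ be the closed span of the weights of loops of length at most $k$, and let $\Pi_k$ be the orthogonal projection onto $V_k$.

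Put $K=\lfloor T/2\rfloor$. Concatenating loops multiplies their weights, so (9) gives
$$\langle u,bv\rangle=0\qquad(u,v\in V_K). \tag{10}$$
Define the *degree operator*
$$N=\sum_{k=0}^K(\mathrm{Id}-\Pi_k).$$
It annihilates constants and satisfies $N\succeq(K+1)(\mathrm{Id}-\Pi_K)$. By (10), every unit vector $\psi$ satisfies
$$|\langle\psi,b\psi\rangle|^2\le4\|(\mathrm{Id}-\Pi_K)\psi\|^2\le\frac8T\langle\psi,N\psi\rangle. \tag{11}$$

### B.2 Necessary Lemmas

Say that a bounded real function $f$ has *order $j$* if $fV_k\subset V_{k+j}$ for all $k$. The weight of a loop of length at most $j$ has order $j$. By Fubini's theorem, so does any average of such weights. We write $[A,B]=AB-BA$.

**Lemma B.1.** *If $f$ has order $j$, then $\|[N,f]\|\le j\|f\|_\infty$.*

*Proof.* The eigenspaces of $N$ for the eigenvalues $0,1,\dots,K+1$ are
$$V_0,\quad V_1\ominus V_0,\quad\dots,\quad V_K\ominus V_{K-1},\quad V_K^\perp .$$
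Multiplication by $f$ raises the eigenvalue by at most $j$. It is self-adjoint, so it also lowers the eigenvalue by at most $j$.

Thus $\theta\mapsto e^{i\theta N}fe^{-i\theta N}$ is a trigonometric polynomial of degree at most $j$, with norm at most $\|f\|_\infty$. Bernstein's inequality bounds the derivative of a scalar trigonometric polynomial of degree $j$ by $j$ times its supremum. Apply it to each matrix element at $\theta=0$. ∎

**Lemma B.2.** *For any $s,a,y$, the function $g=\sqrt{p_\kappa(y\mid s,a)}$ satisfies*
$$\|[N,g]\|\le\frac{C}{\gamma(s_0)\gamma(s)\sqrt{\gamma(y)}} .$$

*Proof.* Fix any action. Let $p^{(j)}_\kappa(z,z')$ be the $j$-step density from state $z$ to state $z'$ when that action is repeated.

Jensen's inequality gives $\int\gamma\,d\nu\ge\Lambda^{-1/4}$. By Doeblin's coupling, there is a stationary density $d_\kappa$ with $\gamma\le d_\kappa\le\Lambda$ and
$$|p^{(j)}_\kappa(z,z')-d_\kappa(z')|\le\Lambda(1-\Lambda^{-1/4})^{j-1}.$$

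Write $p=g^2$, and consider the functions of $\kappa$
$$v_j=p^{(j)}_\kappa(s_0,s)\,p^{(j)}_\kappa(s,s_0),\qquad u_j=p^{(j)}_\kappa(s_0,s)\,p\;p^{(j)}_\kappa(y,s_0).$$
They are averages of loop weights, so both have order $2j+1$. They converge uniformly and geometrically to $v=d_\kappa(s)d_\kappa(s_0)$ and $u=pv$.

Apply Lemma B.1 to $u_1,v_1$ and to the successive differences, and sum. This gives $\|[N,u]\|+\|[N,v]\|\le C$. Since
$$[N,p]=\big([N,u]-p[N,v]\big)v^{-1},$$
we obtain $\|[N,p]\|\le C/(\gamma(s_0)\gamma(s))$.

Finally, $[N,p]=g[N,g]+[N,g]g$ and $g\ge\sqrt{\gamma(y)}$. Therefore
$$[N,g]=\int_0^\infty e^{-tg}[N,p]\,e^{-tg}\,dt ,$$
which has norm at most $\|[N,p]\|/(2\sqrt{\gamma(y)})$. ∎

### B.3 Proof of Identifiability

Run $\pi$ on the pooled population. Let $\psi_t\ge0$ be the square root of the posterior density of $\kappa$, with respect to $M$, after $t$ transitions. Then $\|\psi_t\|=1$ and $\psi_0=1$. Choosing an action does not change the posterior.

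Condition on the history through $a_t$, and put
$$g_y=\sqrt{p_\kappa(y\mid s_t,a_t)},\qquad c_y=\|g_y\psi_t\|.$$
The next state $y$ has density $c_y^2$, and $\psi_{t+1}=g_y\psi_t/c_y$.

Let $i_t$ be the mutual information between $\kappa$ and $s_{t+1}$ given this particular history. Squared Hellinger distance is at most relative entropy, so
$$\int\|(g_y-c_y)\psi_t\|^2\,d\nu(y)\le i_t. \tag{12}$$

We have $\int g_y^2\,d\nu(y)=1$. For every scalar $c$, we also have the identity
$$gNg-\tfrac12(g^2N+Ng^2)=\tfrac12\big[g-c,[N,g]\big].$$
The conditional expected increase in degree is therefore
$$
\begin{aligned}
\int\langle g_y\psi_t,Ng_y\psi_t\rangle\,d\nu-\langle\psi_t,N\psi_t\rangle
&=\frac12\int\big\langle\psi_t,\big[g_y-c_y,[N,g_y]\big]\psi_t\big\rangle\,d\nu\\
&\le\int\|(g_y-c_y)\psi_t\|\,\|[N,g_y]\|\,d\nu\\
&\le\frac{C\sqrt{i_t}}{\gamma(s_0)\gamma(s_t)} .
\end{aligned}
$$
The last step uses Cauchy–Schwarz, (12), Lemma B.2 and $\int\gamma^{-1}d\nu\le\Lambda^{1/4}$.

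Sum over $t<H$ and apply (11), noting that $\langle\psi_H,b\psi_H\rangle=\mathbb E[b\mid\omega_H]$. The resulting inequality no longer involves $N$, and we average it over $s_0$:
$$\mathbb E\big(\mathbb E[b\mid\omega_H]\big)^2\le\frac CT\sum_{t<H}\mathbb E\,\frac{\sqrt{i_t}}{\gamma(s_0)\gamma(s_t)}. \tag{13}$$

Every $s_t$ has density at most $\Lambda$, so $\mathbb E[\gamma(s_0)^{-2}\gamma(s_t)^{-2}]\le\Lambda^2$. The chain rule for mutual information gives
$$\sum_{t<H}\mathbb E\,i_t=I(\kappa;\omega_H\mid s_0)\le\log2+\tfrac12\big(I_H^\pi(Q)+I_H^\pi(Q')\big).$$
By Cauchy–Schwarz, the right side of (13) is at most
$$\frac CT\sqrt{H\big(1+I_H^\pi(Q)+I_H^\pi(Q')\big)} .$$
The theorem follows because $\mathrm{TV}(P^\pi_{Q,H},P^\pi_{Q',H})=\mathbb E\,\big|\mathbb E[b\mid\omega_H]\big|$. ∎

## C Proof of Theorem 4.3

For $\theta\in[-1,1]^m$, write $|\theta|=\|\theta\|_2/\sqrt m$. On the symbols $(i,e)\in\{1,\dots,m\}\times\{\pm1\}$, define the distribution
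$$g_\theta(i,e)=\frac{1+e\theta_i/2}{2m}.$$

### C.1 Necessary Lemma

**Lemma C.1.** *For every $k\ge1$, there is a nonzero signed measure on an $r$-separated subset of $([-1,1]^m,|\cdot|)$, with $r=m/(6(m+k))$, that annihilates all polynomials of degree at most $k$.*

*Proof.* A ball of radius $r$ in this norm has volume at most $(\sqrt{2\pi\mathrm e}\,r)^m$. A maximal $r$-separated set therefore has at least
$$\Big(\frac{2}{\sqrt{2\pi\mathrm e}\,r}\Big)^m>\big(\mathrm e(1+k/m)\big)^m\ge\binom{m+k}{m}$$
points. The last quantity is the dimension of the polynomial space, so the evaluations at these points are linearly dependent. ∎

The positive and negative parts of such a measure have equal mass. Normalizing them gives probability laws with disjoint supports and equal moments through degree $k$.

### C.2 Proof of Part (a)

Let $w=\tau-1$. The states are an idle state $\circ$ and pairs $(v,j)$, where $v$ is a symbol and $1\le j\le w$. The chain starts at $\circ$ and moves as follows.

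- From $\circ$, with probability $1/(2w)$, it draws $v\sim g_\theta$ and moves to $(v,w)$. Otherwise it stays.
- From $(v,j)$, it moves to $(v,j-1)$ if $j>1$, and to $\circ$ if $j=1$.

The stationary probabilities are $2/3$ at $\circ$ and $g_\theta(v)/(3w)$ at $(v,j)$.

After $w$ steps from any state, the chain is at $\circ$ with probability at least $(1-\frac1{2w})^w\ge\frac12$. It is at $(v,j)$ with probability at most $g_\theta(v)/(2w)$. So its law is at most $3/2$ times the stationary law.

Let $\lambda$ be the stationary law of $Z_t$ at $\theta=0$. Then $x_\theta=1+e\theta_i/2$ on transitions involving the symbol $(i,e)$, and $x_\theta=1$ on the idle transition. Assumption 4.1 therefore holds with $\Lambda=9/4\le3$.

Moreover,
$$\|x_\theta-x_{\theta'}\|=\tfrac12\sqrt\alpha\,|\theta-\theta'|,$$
where $\alpha\ge1/3$ is the $\lambda$-mass of the transitions involving a symbol. The family is affine, so its dimension is at most $m$.

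At most $k=\lceil T/\tau\rceil$ symbols are drawn in $T$ steps. Trajectory probabilities are thus polynomials of degree at most $k$ in $\theta$. Lemma C.1 gives $T$-equivalent populations with
$$W(Q,Q')\ge\frac{m}{12\sqrt3\,(m+k)}\ge c\min(1,m\tau/T).\qquad∎$$

### C.3 Proof of Part (b)

Let the states be the symbols. Let $s_0$ be uniform, and let later states be independent draws from $g_\theta$. Assumption 4.2 holds with $\nu$ uniform, $\gamma=1/2$ and $\Lambda=16$.

**Construction.** Take the measure $\eta$ from Lemma C.1 with $k=3T$, so that $r\ge m/(24T)$. Let $\theta^*$ be an atom of largest absolute mass. Let $\ell$ be the largest odd integer at most $T/m$. Then $\ell\ge T/(3m)$, and so $r\ge1/(72\ell)$. Define
$$\tilde\eta(\theta)=\eta(\theta)\,\Psi_\ell\big(|\theta-\theta^*|/2\big)^m .$$
The multiplier has degree at most $2T$ and equals $1$ at $\theta^*$. Hence $\tilde\eta$ is nonzero and annihilates polynomials of degree at most $T$. Its normalized positive and negative parts $Q,Q'$ are $T$-equivalent.

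**Information.** Let shell $0$ consist of the atoms with $\ell|\theta-\theta^*|/2\le1$. For $j\ge1$, let shell $j$ consist of those where this quantity lies in $(2^{j-1},2^j]$. By separation, shell $j$ has at most $(432\cdot2^j)^m$ atoms.

The total mass of $|\tilde\eta|$ is at least $|\eta(\theta^*)|$. By (1), each atom in shell $j\ge1$ therefore has probability at most $4^{-(j-1)m}$ under $(Q+Q')/2$. For $j\ge11$, shell $j$ has probability at most
$$(1728\cdot2^{-j})^m\le2^{11-j}.$$
The shell index thus has bounded mean and bounded entropy. It follows that $(Q+Q')/2$ has entropy at most $Cm$. By concavity, the entropies of $Q$ and $Q'$ sum to at most twice this. These entropies bound the latent information at every horizon.

**Separation.** Write $s_t=(i_t,e_t)$ and set
$$\hat\theta_i=\frac{2m}{H}\sum_{t=1}^He_t\mathbf 1\{i_t=i\}.$$
This estimator is unbiased, and $\mathbb E|\hat\theta-\theta|^2\le4m/H$.

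If $H\ge64m/r^2$, Markov's inequality gives $|\hat\theta-\theta|<r/2$ with probability at least $3/4$. On that event, the atom nearest to $\hat\theta$ is $\theta$, and it reveals the population. The total variation distance is therefore at least $1/2$. Since $64m/r^2\le CT^2/m$, the proof is complete. ∎
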